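# Confidence bands for variance functions with fewer than four moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The narrowest simultaneous confidence band for a conditional variance function is studied in random design regression on $[0,1]^d$. The mean and variance functions lie in known Hölder balls. The errors, whose law may depend on the covariate, have a bounded conditional moment of known order $q\in(2,4]$. If the design density is only bounded above and below, the minimax width is found up to constants when $d\le4$ or the mean has smoothness at most one, and up to a factor $n^{o(1)}$ in general. If the design density is also twice as smooth as the mean, the width is found up to constants in all cases. In each setting this gives the exact smoothness of the mean needed to match, in order, the best band that knows the mean. The two thresholds agree when $q=4$. For every $q<4$ they differ, even with one covariate.

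**Keywords:** heavy tails; heteroscedasticity; median of means; minimax rate; oracle efficiency; variance function

**AMS Subject Classification:** 62G08; 62G15; 62C20

## 1. Introduction

A conditional variance must be estimated around a conditional mean that is itself unknown, and a long line of work asks when this costs nothing. Hall and Carroll [1], Ruppert et al. [2] and Fan and Yao [3] studied the question for smoothers of squared residuals. Song and Yang [4] showed that a two-step spline estimator is uniformly close to the estimator that knows the mean, and derived confidence bands from this; see also Cai and Yang [5].

The smoothness that the mean really needs was found by Wang et al. [6] for an equispaced design and by Shen et al. [7] for a random univariate design. For a mean and a variance of Hölder orders $p_1$ and $p_2$, the boundary is $p_1=p_2/(4p_2+2)$ in both cases, and the design density need not be smooth. In higher dimensions, Aronow and Lopatto [8] identified the minimax exponent for a constant variance under a rough design density; see also Dobriban et al. [9].

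These minimax results assume four moments, and the bands in [4] assume more than $4+2/p_2$. Yet a variance needs only two moments to exist, and the fourth is in doubt in applications such as volatility estimation. Chen et al. [10] proposed a logarithmic transformation for heavy-tailed errors, and optimal estimation of a single heavy-tailed expectation is well understood [11]. To our knowledge, the cost of an unknown regression mean has not been determined in this range.

In this paper we determine that cost for confidence bands. The observations $\{(X_i,Y_i)\}_{i=1}^n$ are i.i.d. copies of $(X,Y)$, with $X\in[0,1]^d$ and

$$Y=m(X)+\varepsilon,\qquad E(\varepsilon|X)=0,\qquad E(\varepsilon^2|X)=\sigma^2(X).\tag{1}$$

As in [4,8], the error law may change with $X$. We assume a bounded conditional moment of order $q\in(2,4]$. For $q<4$, the smoothness required of the mean turns out to depend on the smoothness of the design density.

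The reason can be seen in a squared difference $Y^2+Y'^2-2YY'$ at two close design points. Only the squares can have infinite variance, and only the product needs a close pair of responses. If the design density is smooth, the squares can be averaged over the whole sample and reweighted to match the pairs. If it is rough, we prove that this cannot be done. Variance can then be moved between the bulk and the tail of the error law at the places where design points cluster, and the move is invisible until a tail observation falls in a cluster.

Several ingredients are borrowed. Close pairs are used as in [7], and their polynomial correction follows [8,9]. Second-order bias correction with an estimated design density is due to Robins et al. [12], and lower bounds from random signs are standard in that literature [13]. Medians of means, and the lower bound from an unobserved outlier, are as in [11]. Fixed-order moment matching under a rough design is the strategy of [8]. What we add is the separate treatment of squares and products, and the exchange between bulk and tail. The exchange makes two mixtures agree exactly unless a cluster contains a tail observation or too many points.

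Section 2 states the main results. Section 3 defines a local estimator and splits its error into three terms. Section 4 assembles the band, and Section 5 gives examples. The remaining proofs are in the Appendix.

## 2. Main results

Let $H^p(L)$ consist of the functions on $[0,1]^d$ whose partial derivatives up to order $\lceil p\rceil-1$ are bounded by $L$, those of highest order being Hölder with exponent $p-\lceil p\rceil+1$ and constant $L$. Fix $d\ge1$, $p_1,p_2>0$, $q\in(2,4]$, $L\ge6$ and $\alpha\in(0,1)$. These are treated as known. The assumptions on model (1) are as follows.

(A1) $m\in H^{p_1}(L)$ and $\sigma^2\in H^{p_2}(L)$.

(A2) $X$ has an unknown density $f$ with $1/L\le f\le L$.

(A3) $E(|\varepsilon|^q|X=x)\le L$ for all $x$.

(A4) $f\in H^{2p_1}(L)$.

Let $\mathcal P_R$ be the class of laws satisfying (A1)–(A3), and $\mathcal P_S$ the class satisfying (A1)–(A4). The subscripts stand for rough and smooth design. The minimax width over a class $\mathcal P$ is

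$$w_n(\mathcal P)=\inf\ \sup_{P\in\mathcal P}E_P\sup_x\{U_n(x)-L_n(x)\}.$$

The infimum is over all bands, possibly randomised, such that $P\{L_n(x)\le\sigma^2(x)\le U_n(x),\ \forall x\}\ge1-\alpha$ for every $P\in\mathcal P$.

Put $\tau=q/(q-2)\ge2$, $\underline p=\min(p_1,1)$ and $\bar p=\max(p_1,1)$. We need three rates,

$$r_0=\Big(\frac{\log n}{n}\Big)^{\frac1{\tau+d/p_2}},\quad r_1=\Big(\frac{\log n}{n^2}\Big)^{\frac1{2+d/p_2+d/(2p_1)}},\quad r_2=\Big(\frac{\log n}{n^{1+\bar p}}\Big)^{\frac1{\tau+d/p_2+d/(2\underline p)}},$$

and two thresholds,

$$p_R=\frac{d}{2(\tau+d/p_2)},\qquad p_S=\frac{d}{2(2\tau-2+d/p_2)}.$$

Comparing exponents shows that $r_2=O(r_0)$ if and only if $p_1\ge p_R$, and that $r_1=O(r_0)$ if and only if $p_1\ge p_S$. Below each threshold, the corresponding ratio to $r_0$ exceeds a positive power of $n$. We also record that

$$n\,r_2^{\tau+d/p_2}\,\big(n\,r_2^{d/(2p_1)}\big)^{\bar p}=\log n.\tag{2}$$

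**THEOREM 2.1** *Under Assumptions (A1)–(A3), $w_n(\mathcal P_R)=O(r_0+r_2)$. If $p_1\le1$ or $p_1\ge p_R$, then*

$$w_n(\mathcal P_R)\asymp r_0+r_2 .$$

*In the remaining case $1<p_1<p_R$, which requires $d>2\tau$, we have $w_n(\mathcal P_R)\ge r_2n^{-\kappa}$ for every $\kappa>0$ and all large $n$.*

**THEOREM 2.2** *Under Assumptions (A1)–(A4),*

$$w_n(\mathcal P_S)\asymp r_0+r_1 .$$

*The lower bound holds even if the design is known to be uniform.*

The rate $r_1$ does not involve $q$. Under a smooth design, heavy tails and a rough mean therefore contribute separate terms. Under a rough design they compound in $r_2$.

**COROLLARY 2.3** *If $m$ is known, the minimax width is of order $r_0$ in both classes. If $m$ is unknown, this order is attained over $\mathcal P_R$ if and only if $p_1\ge p_R$, and over $\mathcal P_S$ if and only if $p_1\ge p_S$. For $q=4$ the thresholds coincide. For $q<4$ we have $p_S<p_R$, and for each $p_1<p_R$ there is $c>0$ such that $w_n(\mathcal P_R)/w_n(\mathcal P_S)\ge n^c$ for large $n$.*

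*Proof* A known mean can be subtracted, and Theorem 2.1 with large $p_1$ then gives width $O(r_0)$. Proposition A.2 is the matching lower bound. The threshold statements follow from the two theorems.

If $p_1<p_R$, then $r_2\ge r_0$ for large $n$, so (2) gives $nr_2^{d/(2p_1)}\le1$. Using (2) again, $n^2r_2^{2+d/p_2+d/(2p_1)}\ge r_2^{2-\tau}\log n$. Hence, when $\tau>2$, the ratio $r_2/r_1$ also exceeds a positive power of $n$. ∎

The last theorem measures how much information about the design closes the gap.

**THEOREM 2.4** *Assume (A1)–(A3) with $p_1\le1$. Suppose that $N=\lceil n^\upsilon\rceil$ further independent copies of $X$ are observed without responses, where $\upsilon\ge1$ is fixed. Then the minimax width is of order*

$$r_0+r_1+r_2(N),\qquad r_2(N)=\Big(\frac{\log n}{nN}\Big)^{\frac1{\tau+d/p_2+d/(2p_1)}}.$$

The upper bounds are proved in Proposition A.1, and the lower bounds in Propositions A.2–A.4. Theorems 2.1 and 2.4 are unchanged if $f$ is also required to be continuous, as in [4]; see the remark after Lemma A.2. Formally setting $q=4$ and $p_2=\infty$ in Theorem 2.1 gives the exponents of [8].

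## 3. Error decomposition

We use three nested dyadic partitions of $[0,1]^d$, into *windows*, *cells* and *subcells* of sides $h\ge\ell\ge\delta$.

Let $k-2$ be the dimension of the space of polynomials of degree less than $p_1$. Choose small cubes $B_3,\dots,B_k$ in the unit cube, centred at a unisolvent set for this space. They are taken so small that any points $x_j\in B_j$ have Lagrange polynomials $\phi_3,\dots,\phi_k$ with uniformly bounded coefficients. Copy these cubes into each cell by scaling.

A *template* is a tuple $\mathbf x=(x_1,\dots,x_k)$ in one cell, with $x_1,x_2$ in the same subcell and $x_j\in B_j$ for $j\ge3$. Its contrast has coefficients

$$a_1=1,\qquad a_2=-1,\qquad a_j=\phi_j(x_2)-\phi_j(x_1),\quad j\ge3 .$$

The contrast annihilates polynomials of degree less than $p_1$, and $|a_j|\le C\delta/\ell$ for $j\ge3$. Taylor expansion about $x_1$ gives

$$\Big|\sum_ja_jm(x_j)\Big|\le C\{\delta^{p_1}+(\delta/\ell)\ell^{p_1}\}\le C\ell^{p_1}(\delta/\ell)^{\underline p}.\tag{3}$$

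Thus $(\sum_ja_jY_j)^2$ is nearly unbiased for $\sum_ja_j^2\sigma^2(x_j)$. Each term of the expanded square uses at most two responses, and we estimate these terms separately.

A *Poissonised empirical measure of size $n'$* from a law $P$ is a Poisson process of intensity $n'P$, divided by $n'$. Let $\mathbb P_1,\dots,\mathbb P_k$ be such measures for $(X,Y)$, of size $\asymp n$. Let $\mathbb G_1,\dots,\mathbb G_k$ be such measures for $X$ alone, of size $\asymp N$ with $N\ge n$, and put $g=f$. All $2k$ measures are independent. We also allow $\mathbb G_j=g(x)dx$ for a fixed function $g$ with values in $[1/L,L]$, and then put $N=\infty$. For $S\subset\{1,\dots,k\}$ write

$$\mathbb M_S=\prod_{l\in S}\mathbb P_l\prod_{l\notin S}\mathbb G_l .$$

Let $\hat m$ be a fixed function that is a polynomial of degree less than $p_1$ on each cell, and put $R_j=y_j-\hat m(x_j)$. In a given window, let $b(x)$ be the vector of monomials of degree less than $p_2$, in coordinates that map the window onto the unit cube. For a union $A$ of cells of the window, let $\mathcal T_A$ be the set of templates in $A$. With $|\cdot|$ denoting volume, define $\hat\theta_A=\hat\Gamma^{-1}\hat U$, where

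$$\hat\Gamma=\frac1{|\mathcal T_A|}\sum_j\int_{\mathcal T_A}a_j^2\,b(x_1)b(x_j)^{\mathrm T}\,d\mathbb M_{\{j\}},\qquad \hat U=\frac1{|\mathcal T_A|}\sum_{j,j'}\int_{\mathcal T_A}a_ja_{j'}\,b(x_1)R_jR_{j'}\,d\mathbb M_{\{j,j'\}}.$$

We set $\hat\theta_A=0$ if $\hat\Gamma$ is singular.

Let $b^{\mathrm T}\theta$ be a Taylor polynomial of $\sigma^2$ in the window. Then

$$\hat\theta_A-\theta=\hat\Gamma^{-1}(\mathrm I+\mathrm{II}+\mathrm{III}),\tag{4}$$

in which

$$\mathrm I=\frac1{|\mathcal T_A|}\sum_j\int_{\mathcal T_A}a_j^2\,b(x_1)\{\varepsilon_j^2-\sigma^2(x_j)\}\,d\mathbb M_{\{j\}},\qquad \mathrm{III}=E(\hat U-\hat\Gamma\theta),$$

and II is the remainder. Term III is the bias. Term II has finite variance and is governed by the number of close pairs of responses. Term I carries the heavy tails, but each of its summands needs only one response.

## 4. Implementation

Let $r$ be $r_0+r_2$, $r_0+r_1$ or $r_0+r_1+r_2(N)$, for Theorems 2.1, 2.2 and 2.4 respectively.

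*Step 1.* Choose the following lengths, rounding each down to a power of $1/2$. Take $h=r^{1/p_2}$. For Theorems 2.1 and 2.4 take

$$\ell^d=n^{-1},\qquad\delta^d=\min\{n^{-1},\,n^{\bar p-1}r^{d/(2\underline p)}\}.$$

For Theorem 2.2 take $\ell^d=\delta^d=\min\{n^{-1},r^{d/(2p_1)}\}$. In every case the square of the bound in (3) is $O(r)$.

*Step 2.* Split the data into $2k+1$ equal parts and reserve the last. From each other part, form a Poissonised empirical measure of half its size. The Poisson counts exceed the available data with exponentially small probability, and we ignore this event. The first $k$ parts give the $\mathbb P_j$.

For Theorem 2.1, the covariates in the next $k$ parts give the $\mathbb G_j$, and $N=n$. For Theorem 2.4, the $\mathbb G_j$ are formed in the same way from the additional covariates. In both cases $\hat m=0$.

*Step 3* (Theorem 2.2 only). Compute two pilots from the reserved part. Let $g$ be a piecewise polynomial projection estimator of $f$, of degree less than $2p_1$, on cubes of side $\asymp(\log n/n)^{1/(4p_1+d)}$. Truncate it to $[1/L,L]$ and take $\mathbb G_j=g(x)dx$.

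Next divide the reserved part into $\lceil10\log n\rceil$ batches. On each dyadic cube of side $h_1\asymp(\log n/n)^{1/(2p_1+d)}$, fit a polynomial of degree less than $p_1$ to each batch by least squares, in local coordinates. The coefficientwise medians define $\hat m$.

*Step 4.* Let $\nu$ be the smallest power of two with $\nu^d\ge10\log n$. In each window, group the cells by their integer coordinates modulo $\nu$. This gives $\nu^d$ interleaved sets $A$, each with $|A|\asymp h^d/\log n$. Let $\hat\theta$ be the coordinatewise median of the $\hat\theta_A$, and put $\hat\sigma^2=b^{\mathrm T}\hat\theta$ on the window. The band is

$$\hat\sigma^2(x)\pm C_0r,\qquad x\in[0,1]^d,\tag{5}$$

with $C_0$ from Proposition A.1.

## 5. Examples

Table 1 takes $d=1$ and $p_2=2$, the setting of the linear spline band in [4].

Table 1. Width with known mean, and the smoothness of an unknown mean needed to attain it.

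| $q$ | $r_0$ | $p_R$ (rough design) | $p_S$ (smooth design) |
|---|---|---|---|
| $4$ | $(\log n/n)^{2/5}$ | $1/5$ | $1/5$ |
| $3$ | $(\log n/n)^{2/7}$ | $1/7$ | $1/9$ |
| $5/2$ | $(\log n/n)^{2/11}$ | $1/11$ | $1/17$ |

Take $q=3$ and $p_1=1/9$, and ignore logarithms. The minimax width is $n^{-1/4}$ under a rough design and $n^{-2/7}$ under a smooth one. With $n^\upsilon$ additional covariates from a rough design, it is $n^{-(1+\upsilon)/8}$ for $1\le\upsilon\le9/7$, and larger $\upsilon$ brings no further gain. For an equispaced design, the root risk lower bound of [6] is $n^{-2/9}$. So a uniform random design attains the known-mean rate at a smoothness where an equispaced design does not.

The band (5) is conservative, and its constant is not optimised. Our lower bounds use error laws that depend on $x$, so they do not apply to the smaller model with i.i.d. standardised errors. We do not determine the width for design densities of Hölder order strictly between $0$ and $2p_1$.

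## Appendix

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on the law of the data, and $n$ is large. We use two published inequalities.

- The von Bahr–Esseen inequality [14]: $E|\sum Z_i|^s\le2\sum E|Z_i|^s$ for independent centred $Z_i$ and $1\le s\le2$.
- The Harris inequality [15]: if finitely many events for a Poisson process are each preserved under deletion of points, then the probability of their intersection is at least the product of their probabilities.

### A.1. Upper bounds

**LEMMA A.1** *Let $\mathbb Q_l$ be at most $k$ independent Poissonised empirical measures, of sizes $n_l\le\infty$, with covariate densities bounded by $L$. Let $\mathcal T$ be a set of covariate tuples. For each nonempty index set $S$, let $V_S$ be the volume of the projection of $\mathcal T$ on the coordinates in $S$, and suppose that the sections over this projection have equal volume. If $F$ vanishes off $\mathcal T$ and $E(F^2|\mathbf x)\le C$, then*

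$$\operatorname{var}\Big(\frac1{|\mathcal T|}\int F\prod_ld\mathbb Q_l\Big)\le C\sum_{S\ne\emptyset}\Big(V_S\prod_{l\in S}n_l\Big)^{-1}.$$

*Proof* Write $\mathbb Q_l=Q_l+(\mathbb Q_l-Q_l)$, where $Q_l=E\mathbb Q_l$, and expand the product. The terms are orthogonal. The term with centred factors in $S$ has second moment

$$\prod_{l\in S}n_l^{-1}\int\Big(\int F\,dQ_{S^c}\Big)^2dQ_S .$$

Each section has volume $|\mathcal T|/V_S$, so the Cauchy–Schwarz inequality bounds the integral by $C|\mathcal T|^2/V_S$. ∎

**PROPOSITION A.1** *In each of the three settings of Section 4, there is a constant $C_0$ such that $P(\|\hat\sigma^2-\sigma^2\|_\infty>C_0r)\to0$ uniformly over the class.*

*Proof* Put $e=m-\hat m$. We condition on the pilots and first assume that

$$\|e\|_\infty\le C,\qquad\|e\|_\infty^2\|g-f\|_\infty\le r.\tag{A.1}$$

This is immediate for Theorems 2.1 and 2.4, where $g=f$. The choices in Step 1 give

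$$\frac1{n|A|}+\frac1{nN|A|\delta^d}\le Cr^\tau,\qquad\frac1{n^2|A|\delta^d}\le Cr^2,\qquad N\ell^d\ge c.\tag{A.2}$$

*Term III.* The covariate density of $E\mathbb M_S$ is $\prod_lf(x_l)+O(\|g-f\|_\infty)$, and $|\sigma^2-b^{\mathrm T}\theta|\le Ch^{p_2}$ on the window. Hence

$$\mathrm{III}=\frac1{|\mathcal T_A|}\int_{\mathcal T_A}b(x_1)\Big\{\sum_ja_je(x_j)\Big\}^2\prod_lf(x_l)\,d\mathbf x+O\big(h^{p_2}+\|e\|_\infty^2\|g-f\|_\infty\big).$$

The contrast annihilates $\hat m$. By (3) and (A.1), $\mathrm{III}=O(r)$.

*Term II.* Its integrands are bounded multiples of $R_jR_{j'}$ for $j\ne j'$, and of $2\varepsilon_je(x_j)+e^2(x_j)+\sigma^2(x_j)-b(x_j)^{\mathrm T}\theta$. They have bounded conditional second moments.

For $\mathcal T_A$ we have $V_S\ge c|A|$ if $S$ is a singleton, and $V_S\ge c|A|\delta^d\ell^{d(|S|-2)}$ otherwise. At most two of the measures in each integral are among the $\mathbb P_l$. The others have size of order $N\ge n$. Lemma A.1 and (A.2) therefore yield

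$$E|\mathrm{II}|^2\le C\Big(\frac1{n|A|}+\frac1{n^2|A|\delta^d}\Big)\le Cr^2.$$

*Term I.* Its $j$th summand has the form

$$\frac1{n|A|}\sum_iW(X_i)\{\varepsilon_i^2-\sigma^2(X_i)\}.$$

Here the sum runs over the points of $\mathbb P_j$ in $A$, and the function $W$ depends only on the $\mathbb G_l$. The quantity $|W(x)|$ is at most $C|A|/|\mathcal T_A|$ times the $\prod_{l\ne j}\mathbb G_l$-measure of the section of $\mathcal T_A$ at $x_j=x$.

A nonempty section has volume at most $C|\mathcal T_A|/|A|$, and its projections have $V_S\ge c\delta^d\ell^{d(|S|-1)}$. Thus $E|W(x)|\le C$, and Lemma A.1 gives $E|W(x)|^2\le C\{1+(N\delta^d)^{-1}\}$. With $s=q/2$, Hölder's inequality gives $E|W|^s\le(E|W|)^{2-s}(E|W|^2)^{s-1}$.

Apply the von Bahr–Esseen inequality to each coordinate, conditionally on all covariates. Since $\tau(s-1)=s$,

$$E|\mathrm I|^s\le C\Big(\frac1{n|A|}+\frac1{nN|A|\delta^d}\Big)^{s-1}\le Cr^s.$$

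*The matrix.* As for II, the entries of $\hat\Gamma$ have variance $O(r^2)$. By (A.2), $\nu\ell/h\to0$. Hence $b(x_j)=b(x_1)+o(1)$ on templates, and $|A|^{-1}\int_Abb^{\mathrm T}$ tends to the Gram matrix of the monomials on the unit cube. Under normalised volume on $\mathcal T_A$, the point $x_1$ is uniform on $A$. Since $a_1=1$ and $f,g\ge1/L$, the matrix $E\hat\Gamma$ is within $o(1)$ of a symmetric matrix with eigenvalues at least $c$. So $\|\hat\Gamma^{-1}\|\le C$ with probability tending to one.

*Medians.* By (4) and Markov's inequality, $|\hat\theta_A-\theta|\le Cr$ with probability at least $0.9$. Different sets $A$ use Poisson points in disjoint regions, so their estimates are independent. By Hoeffding's inequality, half or more of them fail with probability at most $\exp(-0.32\nu^d)\le n^{-3}$. There are at most $n$ windows, and the claim follows under (A.1).

It remains to check (A.1) for Theorem 2.2. Each batch fit in Step 3 has a well-conditioned design matrix with probability tending to one. It then has conditional bias $O(h_1^{p_1})$ and variance $O\{\log n/(nh_1^d)\}$. The median argument just given, and Bernstein's inequality for the coefficients of $g$, show that with probability tending to one,

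$$\|e\|_\infty\le C(\log n/n)^{p_1/(2p_1+d)},\qquad\|g-f\|_\infty\le C(\log n/n)^{2p_1/(4p_1+d)}.$$

The exponent of $\|e\|_\infty^2\|g-f\|_\infty$ thus exceeds $4p_1/(4p_1+d)$, which exceeds the exponent of $r_1$. ∎

### A.2. A sampling scheme for the lower bounds

Let $r\to0$ now be a free parameter. Consider functions $\varphi,m,v,t$ with $1/2\le\varphi\le2$ and $0\le t\le r$, such that $m\to0$ and $v\to1$ uniformly. Take $N=n$, except for Theorem 2.4.

Scatter *response sites* and *covariate sites* on $[0,1]^d$ as independent Poisson processes of constant intensities $8n$ and $8N$. *Flag* each response site with probability $r^\tau$. Independently, *retain* each site $x$ with probability $\varphi(x)/2$. A retained response site receives a response as follows, with all remaining probability placed at zero:

$$\text{unflagged: }\ P(Y=\pm2)=\frac{v+m^2\pm2m}{8(1-r^\tau)};\qquad\text{flagged: }\ P\big(Y=\pm r^{(1-\tau)/2}\big)=\frac t{2r}.\tag{A.3}$$

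Averaging over the flag, $Y$ has mean $m$ and variance $\sigma^2=v+t$. Also $E|Y|^q\le4(v+m^2)+1$, so (A3) holds. Retained sites have density $f=\varphi/\int\varphi\in[1/4,4]$, so (A2) holds.

With probability tending to one, at least $n$ response sites and $N$ covariate sites are retained. Random selection among them produces the samples of Section 2. We may therefore reveal all sites, flags, retention indicators and responses.

Divide the cube into windows of side $h$, where $1/h$ is an integer. In each window, let $\gamma$ be a rescaled smooth bump with values in $[0,1]$. It equals one at the centre and vanishes outside the concentric cube of side $h/2$. Each window receives a label $H\in\{0,1\}$, and on that window we shall have

$$\sigma^2=\sigma_0^2+\rho H\gamma^2,\tag{A.4}$$

with a common constant $\sigma_0^2\to1$. This satisfies (A1) if $\rho\le ch^{p_2}$.

**LEMMA A.2** *Suppose that each label specifies a prior for $(\varphi,m,v,t)$ on the window, that (A.4) holds, and that every combination over windows gives a law in $\mathcal P$. Let $\mathsf P_0,\mathsf P_1$ be the resulting laws of the data in a window. If $h\to0$ and $\int\min(d\mathsf P_0,d\mathsf P_1)\ge h^{d/2}$ in every window, then $w_n(\mathcal P)\ge\{1-\alpha-o(1)\}\rho$.*

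*Proof* Draw the labels independently and uniformly, and then draw the parameters independently across windows. The data in different windows are independent. Any rule therefore identifies all labels with probability at most $(1-h^{d/2}/2)^{h^{-d}}\to0$. A band that covers $\sigma^2$ and has width less than $\rho$ identifies them all. Hence the width is at least $\rho$ with probability at least $1-\alpha-o(1)$. ∎

Every density used here is an $L^1$ limit of continuous densities satisfying (A2). For fixed $n$ and a fixed law of $Y$ given $X$, the probabilities in this proof are continuous under such limits. The lower bounds therefore persist if $f$ must be continuous.

For the mean, choose a smooth $\psi$ supported in $(-1,1)^d$ with $\sum_{z\in\mathbb Z^d}\psi^2(\cdot-z)=1$. For $\ell\le h/8$, put $\zeta_z(x)=\gamma(x)\psi(x/\ell-z)$, keeping only those $z$ with $\zeta_z\not\equiv0$. Then $\sum_z\zeta_z^2=\gamma^2$.

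The *patches* $Q_z=\ell\{z+(-1,1)^d\}$ lie in the window, and there are at most $C(h/\ell)^d$ of them. They fall into $2^d$ classes of disjoint patches, according to the parity of $z$. If the $\vartheta_z$ are polynomials of bounded degree with coefficients in $[-1,1]$, then

$$m(x)=\lambda\sum_z\zeta_z(x)\,\vartheta_z(x/\ell-z),\qquad\lambda=c\ell^{p_1},\tag{A.5}$$

satisfies (A1) for small $c$.

### A.3. Two lemmas for rough designs

Let $Q=[-1,1]^d$. For a function $\Phi$ on $Q^j$, let $\|\Phi\|_*$ be the infimum of the total variation of signed measures $\Lambda$ such that

$$\Phi(\mathbf u)=\int\prod_{i=1}^jg_i(u_i)\,d\Lambda(g_1,\dots,g_j),$$

where the $g_i$ are continuous and bounded by one. This norm is submultiplicative.

Fix integers $J,D\ge1$. Let $\Omega$ be the set of pairs $\omega=(\varphi,\xi)$, where $\varphi$ is continuous on $Q$ with $|\varphi-1|\le2^{-d-1}$, and $\xi\in[-1,1]^D$.

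**LEMMA A.3** *There is $c_*=c_*(d,J,D)>0$ with the following property. For $1\le j\le J$, let $\mathcal D_j(\mathbf u)$ be a linear combination of first and second partial derivatives in $\xi$. Suppose that its coefficients do not depend on $\xi$, are symmetric functions of $\mathbf u\in Q^j$, and have $\|\cdot\|_*\le c_*$. Then there are probability measures $\pi_0,\pi_1$ on $\Omega$ such that*

$$\int\prod_{i=1}^j\varphi(u_i)\,F(\xi)\,d\pi_0=\int\prod_{i=1}^j\varphi(u_i)\,\{e^{\mathcal D_j(\mathbf u)}F\}(\xi)\,d\pi_1\tag{A.6}$$

*for all $1\le j\le J$, all $\mathbf u\in Q^j$ and all polynomials $F$ of degree at most $2J$.*

*Proof* Let $\Phi_j$ be symmetric functions on $Q^j$, $1\le j\le J$, and put $\Phi_0=0$. We first construct a signed measure on the functions $\varphi$, of total variation at most $C\max_j\|\Phi_j\|_*$, under which $\prod_{i\le j}\varphi(u_i)$ integrates to $\Phi_j(\mathbf u)$ for $0\le j\le J$.

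Put $\tilde\Phi_j(\mathbf u)=\sum_{S\subset\{1,\dots,j\}}(-1)^{j-|S|}\Phi_{|S|}(\mathbf u_S)$, so that $\Phi_j(\mathbf u)=\sum_S\tilde\Phi_{|S|}(\mathbf u_S)$. For independent random signs $\eta_l$, the symmetrisation of $\prod_ig_i(u_i)$ equals

$$\frac{j^j}{j!}E\Big\{\eta_1\cdots\eta_j\prod_{i=1}^j\bar g(u_i)\Big\},\qquad\bar g=\frac1j\sum_l\eta_lg_l .$$

Hence $\tilde\Phi_j(\mathbf u)=\int\prod_ig(u_i)\,d\Lambda_j(g)$, with $|g|\le1$ and total variation at most $C\max_l\|\Phi_l\|_*$.

Choose a finitely supported signed measure $\mu_j$ on $[-2^{-d-1},2^{-d-1}]$ with $\int y^ld\mu_j=1\{l=j\}$ for $0\le l\le J$. Let $\varphi=1+yg$ under $\mu_j\otimes\Lambda_j$. For $j'\le J$, the product $\prod_{i\le j'}\varphi(u_i)$ then integrates to $\sum_{|S|=j}\tilde\Phi_j(\mathbf u_S)$. Summing over $j$ gives the required measure.

Next let $F_a$ run over the monomials of degree at most $2J$, and choose finitely supported signed measures on $[-1,1]^D$ that are dual to them. For $\omega=(\varphi,\xi)$ and each $a$, apply the construction to

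$$\Phi_j(\mathbf u)=\prod_i\varphi(u_i)\,\{(e^{\mathcal D_j(\mathbf u)}-1)F_a\}(\xi).$$

The exponential series is finite, so $\|\Phi_j\|_*\le Cc_*$ when $c_*\le1$. Take the product with the measure dual to $F_a$ and sum over $a$. This gives a signed measure $M(\omega,\cdot)$ on $\Omega$, of total mass zero, such that

$$\int\prod_i\varphi'(u_i)F(\xi')\,M(\omega,d\omega')=\prod_i\varphi(u_i)\,\{(e^{\mathcal D_j(\mathbf u)}-1)F\}(\xi).$$

Once representations of the coefficients of the $\mathcal D_j$ are fixed, the construction is explicit and measurable in $\omega$. For small $c_*$, the total variation kernel $|M|$ has mass at most $1/2$.

Fix $\omega_0\in\Omega$, and let $\pi_1$ be the normalisation of the finite measure $\sum_{l\ge0}\delta_{\omega_0}|M|^l$. Then $\pi_1|M|\le\pi_1$. It follows that $\pi_0=\pi_1+\pi_1M$ is a probability measure, and it satisfies (A.6). ∎

For distinct $u_1,\dots,u_j\in Q$, define the polynomials

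$$e_i(w)=\prod_{l\ne i}\frac{\langle w-u_l,u_i-u_l\rangle}{|u_i-u_l|^2},\qquad\text{so that }e_i(u_l)=1\{i=l\}.$$

For an integer $K\ge0$, call $\mathbf u$ *$K$-separated* if $\prod_{l\ne i}\{|u_i-u_l|/(4\sqrt d)\}\ge2^{-K}$ for every $i$. Each factor is at most one, so this property passes to subsets.

**LEMMA A.4** *For $j\le J$, there is a symmetric function $\chi$ on $Q^j$ that equals one on $K$-separated tuples, vanishes when two points coincide, and satisfies*

$$\|\chi\|_*\le C(K+1)^{J^2},\qquad\|\chi\,e'e''\|_*\le C(K+1)^{J^2}4^K$$

*for any two coefficients $e',e''$ of the same $e_i$. A uniform tuple fails to be $K$-separated with probability at most $C(K+1)^J2^{-dK}$.*

*Proof* Let $\Theta$ be smooth, equal to one for $|w|\le2\sqrt d$ and to zero for $|w|\ge4\sqrt d$. Put $\beta(w)=\Theta(w)-\Theta(2w)$, so that $\sum_{a\ge0}\beta(2^aw)=1$ for $0<|w|\le2\sqrt d$. Define $\chi=\prod_i\chi_i$, where

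$$\chi_i(\mathbf u)=\sum_{a_l\ge0,\ \sum_la_l\le K}\ \prod_{l\ne i}\beta\{2^{a_l}(u_i-u_l)\}.$$

A nonzero factor requires $2^{a_l}\le4\sqrt d/|u_i-u_l|$. On $K$-separated tuples the restriction on the sum thus removes nothing, and $\chi=1$.

For any smooth compactly supported $\tilde\beta$, Fourier inversion and the addition formula for the cosine give $\|\tilde\beta\{2^a(u_i-u_l)\}\|_*\le C$ uniformly in $a$. Hence $\|\chi_i\|_*\le C(K+1)^J$.

The product $e'e''$ is a sum of boundedly many terms. Each term is a monomial in $\mathbf u$, multiplied by one factor $w_\mu w_{\mu'}/|w|^4$ at $w=u_i-u_l$ for each $l\ne i$. Now $\beta(2^aw)w_\mu w_{\mu'}/|w|^4=4^a\tilde\beta(2^aw)$ for a smooth compactly supported $\tilde\beta$. So $\|\chi_ie'e''\|_*\le C(K+1)^J4^K$, and submultiplicativity gives both bounds.

Given $u_i$, the variables $|u_i-u_l|^d$ are independent, and each is stochastically larger than a constant times a uniform variable on $[0,1]$. A product of at most $J$ such uniform variables is below $x$ with probability at most $Cx(1+|\log x|)^J$. A union bound over $i$ completes the proof. ∎

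### A.4. Lower bounds

Propositions A.2 and A.3 use a known uniform design, so they apply to all three theorems.

**PROPOSITION A.2** *The minimax width is at least $cr_0$, even if $m=0$ and $f=1$ are known.*

*Proof* Take $r=c_0r_0$, $1/h=\lceil r^{-1/p_2}\rceil$ and $\rho=cr$. Put $\varphi=1$, $m=0$, $v=1$ and $t=\rho H\gamma^2$. The two laws in a window agree on the event that it has no flagged site. This event has probability $\exp(-8nh^dr^\tau)$, which is at least $h^{d/2}$ for small $c_0$. Apply Lemma A.2. ∎

**PROPOSITION A.3** *The minimax width is at least $cr_1$, even if $f=1$ is known.*

*Proof* By Proposition A.2 we may assume $r_1\ge r_0$. Take $r=c_0r_1$, $1/h=\lceil r^{-1/p_2}\rceil$ and $\ell=r^{1/(2p_1)}$. Then $n\ell^d=O(1)$ and $nh^d\to\infty$, so $\ell\le h/8$.

Put $\varphi=1$, $t=0$ and $\rho=\lambda^2$. Under $H=1$, let $m=0$ and $v=1+\lambda^2\sum_z\zeta_z^2$. Under $H=0$, let $v=1$ and use (A.5) with independent random signs $\vartheta_z$.

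Pass from $H=1$ to $H=0$ one parity class at a time, conditioning on the signs in the other classes. The probabilities (A.3) are affine in $(m,v+m^2)$, and $\vartheta_z^2=1$. Switching patch $z$ therefore multiplies the intensity $\mu$ of the observed process on that patch by $1+\vartheta_z\Delta$. Here $|\Delta|\le C\lambda$, $\int\Delta\,d\mu=0$, and $\Delta=0$ at covariate sites.

The mixture likelihood ratio on the patch has second moment $\cosh(\int\Delta^2d\mu)\le\exp\{C(n\ell^d\lambda^2)^2\}$. For a whole class the second moment is at most $e^B$, where

$$B=Cn^2h^d\ell^d\lambda^4\le Cc_0\log n .$$

By the Cauchy–Schwarz inequality, one step changes the probability $x$ of any event to at most $(e^Bx)^{1/2}$. After $2^d$ steps, $\mathsf P_0(E)\le e^B\mathsf P_1(E)^{1/a}$ for every event $E$, where $a=2^{2^d}$. Thus either $\mathsf P_0(E^c)\ge1/2$ or $\mathsf P_1(E)\ge(2e^B)^{-a}$. Consequently $\int\min(d\mathsf P_0,d\mathsf P_1)\ge h^{d/2}$ for small $c_0$, and Lemma A.2 applies. ∎

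**PROPOSITION A.4** *Assume (A1)–(A3).*

*(a) If $p_1\le1$, the minimax width in Theorem 2.4 is at least $cr_2(N)$. In particular, taking $N=n$, $w_n(\mathcal P_R)\ge cr_2$.*

*(b) If $1<p_1<p_R$, then $w_n(\mathcal P_R)\ge r_2n^{-\kappa}$ for every $\kappa>0$ and all large $n$.*

*Proof* In both cases we shall choose $\ell\ge n^{-C}$ with $N\ell^d\le n^{-c}$. Fix $J$ so large that the expected number of patches containing more than $J$ sites tends to zero.

*Step 1: parameters.* Give each patch a label $H_z$ and a parameter $\omega_z=(\varphi_z,\xi_z)\in\Omega$. Here $\xi_z=(\vartheta_z,s_z)$ consists of the coefficients of a polynomial $\vartheta_z$ of degree at most $J$ and one further number $s_z$. Regard $\varphi_z$ as a function on $Q_z$, equal to one elsewhere. Define $m$ by (A.5), and put

$$\varphi=\prod_z\varphi_z,\qquad v=1+\sum_z\Big(\frac r2s_z+\rho H_z\Big)\zeta_z^2,\qquad t=\frac r2\Big(1-\sum_zs_z\zeta_z^2\Big).$$

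At most $2^d$ patches overlap, so $1/2\le\varphi\le2$. Also $0\le t\le r$.

The number $s_z$ exchanges variance between tail and bulk, and it cancels from $v+t$. When all $H_z$ in the window equal $H$, (A.4) holds with $\sigma_0^2=1+r/2$.

*Step 2: priors.* In case (a), call a tuple *separated* if it has just one point, and let $\chi=1\{j=1\}$. In case (b), *separated* means $K$-separated, and $\chi$ is given by Lemma A.4. Write $\partial_{e_i}$ for the derivative in $\vartheta$ in the direction of the polynomial $e_i$. Define

$$\mathcal D_j(\mathbf u)=\frac{\rho}{2\lambda^2}\,\chi(\mathbf u)\sum_{i=1}^j\partial_{e_i}^2+\frac{2\rho}r\{1-\chi(\mathbf u)\}\,\partial_s ,$$

with the first term read as zero where $\chi=0$. Lemma A.3 applies provided that

$$\text{(a)}\quad\frac\rho{\lambda^2}+\frac\rho r\le c,\qquad\qquad\text{(b)}\quad(K+1)^{J^2}\Big(\frac{4^K\rho}{\lambda^2}+\frac\rho r\Big)\le c.\tag{A.7}$$

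Under the window label $H$, set every $H_z=H$ and draw the $\omega_z$ independently from $\pi_H$.

*Step 3: exact agreement.* Call a patch *harmless* if it contains at most $J$ sites and, in addition, either none of them is flagged or their rescaled positions $u_i=x_i/\ell-z$ are separated. This depends only on the sites and flags, whose law is free of the parameters.

Condition on the sites and flags, and on the parameters of all patches other than a harmless patch $z$. We show that switching from $H_z=0$, $\omega_z\sim\pi_0$ to $H_z=1$, $\omega_z\sim\pi_1$ does not change the law of the data.

Fix the retention indicators and responses. Let $F_H(\xi)$ be the product of the response probabilities in $Q_z$ when $(H_z,\xi_z)=(H,\xi)$. It is a polynomial in $(H,\xi)$, of degree at most $2J$ in $\xi$.

Expand the factors $1-\varphi(x_i)/2$ that belong to unretained sites. The probability of the outcome becomes a linear combination of terms

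$$\prod_{i\in S}\varphi_z(u_i)\,F_H(\xi).\tag{A.8}$$

Here $S$ is a set of sites in $Q_z$ that contains all the retained ones. The coefficients do not depend on $(H_z,\omega_z)$. If $S$ is empty, the term equals one.

Otherwise, write $m_i,v_i,t_i$ for the values at $x_i$. The unflagged probabilities in (A.3) satisfy $\partial_m^2=2\partial_v$, and the flagged ones depend on neither $m$ nor $v$. The direction $e_i$ formed from $\mathbf u_S$ changes $m_i$ at rate $\lambda\zeta_z(x_i)$, and leaves $m$ unchanged at the other sites of $S$. Therefore

$$\frac\rho{2\lambda^2}\sum_{i\in S}\partial_{e_i}^2F_H=\rho\sum_{i\in S}\zeta_z^2(x_i)\,\partial_{v_i}F_H=\partial_HF_H .$$

For the exchange parameter,

$$\frac{2\rho}r\partial_sF_H=\rho\sum_{i\in S}\zeta_z^2(x_i)(\partial_{v_i}-\partial_{t_i})F_H .$$

This also equals $\partial_HF_H$ if no site in the patch is flagged. If some site is flagged, harmlessness gives $\chi(\mathbf u_S)=1$. In either case $\mathcal D_{|S|}(\mathbf u_S)F_H=\partial_HF_H$, and hence $F_1=\exp\{\mathcal D_{|S|}(\mathbf u_S)\}F_0$. By (A.6), the term (A.8) has the same expectation before and after the switch.

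Switching the patches one at a time, we conclude that $\mathsf P_0$ and $\mathsf P_1$ agree on the event that every patch in the window is harmless.

*Step 4: probability of agreement.* Put $\eta=N\ell^d$ in case (a), and $\eta=(K+1)^J2^{-dK}$ in case (b). A given patch has at most $J$ sites and fails to be harmless with probability at most $Cr^\tau n\ell^d\eta$. In case (a), this follows by counting pairs made of a flagged site and another site. In case (b), it follows from Lemma A.4, after conditioning on the number of sites.

Harmlessness is preserved when sites are deleted. The Harris inequality and the choice of $J$ give

$$\int\min(d\mathsf P_0,d\mathsf P_1)\ge\tfrac12\exp(-Cnh^dr^\tau\eta).\tag{A.9}$$

*Step 5: choice of scales.* In case (a), either $r_2(N)=O(r_0)$, and Proposition A.2 suffices, or $r_2(N)/r_0\ge n^c$. In the latter case take

$$r=c_0r_2(N),\qquad1/h=\lceil r^{-1/p_2}\rceil,\qquad\ell=r^{1/(2p_1)},\qquad\rho=c_1r.$$

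Then $N\ell^d\asymp\{r_0/r_2(N)\}^{\tau+d/p_2}$ is polynomially small, and $\ell\le h/8$. For small $c_1$, both (A.7) and $\rho\le ch^{p_2}$ hold. Finally, $nh^dr^\tau\eta\le Cc_0\log n$, so (A.9) exceeds $h^{d/2}$ for small $c_0$. Lemma A.2 proves (a).

In case (b), $N=n$ and $r_2\ge r_0$, so (2) gives $r_2n^{2p_1/d}\le1$. Choose $K\ge0$ with $4^{-K}\asymp r_2n^{2p_1/d}$; then $K=O(\log n)$. For fixed $\kappa'>0$, take

$$\ell^d=n^{-1-\kappa'},\qquad1/h=\lceil r_2^{-1/p_2}\rceil,\qquad r=r_2n^{-\kappa'},\qquad\rho=r_2n^{-\kappa'(2+2p_1/d)}.$$

Again $\ell\le h/8$ and $\rho\le ch^{p_2}$. Since $4^K\rho/\lambda^2\asymp n^{-2\kappa'}$ and $\rho/r\le n^{-\kappa'}$, condition (A.7) holds. By (2),

$$nh^dr^\tau\eta\le Cn^{-\kappa'\tau}(\log n)^{J+1}\to0.$$

Lemma A.2 and (A.9) give $w_n(\mathcal P_R)\ge c\rho$. As $\kappa'$ is arbitrary, (b) follows. ∎

Propositions A.1–A.4 together establish Theorems 2.1, 2.2 and 2.4.
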